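\documentclass[12pt, a4paper]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fh}{\mathsf{h}}
\newcommand{\fk}{\mathsf{k}}
\newcommand{\fF}{\mathsf{F}}
\newcommand{\fE}{\mathsf{E}}
\newcommand{\Rae}{\R_{\mathrm{an},\exp}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\title{Taylor series determine the dynamics on attracting center manifolds of analytic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a non hyperbolic equilibrium, the dynamics on the center manifold is in practice known only through its Taylor series or through an approximation. Even for polynomial systems the series may diverge, and the manifold may be neither unique nor infinitely differentiable.

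We prove that the series nevertheless determines the center dynamics, provided that the system is real analytic and its linearization has no eigenvalue with positive real part. For every finite $k$ there is a $C^k$ center manifold which satisfies exactly all analytic equations in the state variables that hold on the formal center manifold. Hence two such systems whose reduced vector fields have the same Taylor series have identical reduced vector fields on suitable center manifolds. The center dimension is arbitrary and no nondegeneracy is assumed.

For polynomial systems it suffices that the series agree up to an explicit order, which depends only on the dimensions and the degree. This gives a data-based center manifold theorem that covers stability, asymptotic stability and instability in both directions, for approximants that are center manifolds of polynomial surrogate systems.

Explicit approximants do not admit such a theorem. We construct two polynomial systems in $\R^5$, one asymptotically stable and one unstable, for which every Lipschitz approximant definable in $\Rae$ predicts the opposite behavior. This class contains all Taylor polynomials and all finite expansions in Gaussian or $C^2$ Wendland kernels.
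\end{abstract}

\section{Introduction}

The stability of a non hyperbolic equilibrium without unstable eigenvalues is decided on its center manifold \cite{Pliss,Carr}. This manifold is attracting, but it is a much less regular object than the system that defines it. A polynomial system may have infinitely many center manifolds, and it may have none of class $C^\infty$ \cite{Sijbrand,vanStrien}. What is unique and computable is a formal power series, which in general diverges. A divergent series fixes a function only up to terms that are smaller than every power of the distance from the equilibrium, and such terms can change the stability of a vector field. It is therefore not clear that the complete series contains the answer that one computes it for.

A positive answer is classical in two cases, a single zero eigenvalue and a single imaginary pair. There, either finitely many terms decide the stability, or there is an analytic center manifold filled with equilibria or periodic orbits \cite{Lyapunov,Aulbach}. For planar saddle-nodes the divergent series can moreover be summed \cite{MartinetRamis}, and its growth is known precisely \cite{Kristiansen}. In higher center dimension, under conditions on the linear part, an optimal truncation is invariant up to an exponentially small remainder \cite{IoossLombardi}. It is also known that the flows on different center manifolds of one system are smoothly conjugate \cite{BDL}. We know of no result that passes from the series to the exact dynamics in arbitrary center dimension.

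The same gap appears when the manifold is learned from data. Haasdonk, Hamzi, Santin and Wittwar \cite{HHSW} consider an approximant with an error of order $\|x\|^q$. They show that asymptotic stability passes from the approximated reduced system to the full one if this error is dominated by the decay rate of a Lyapunov function of the approximated system. In their Remarks 3.3--3.5 they leave open the unstable case, the converse implication, and whether $q$ can be chosen from the full system alone.

Our main result is that, for real analytic systems without unstable eigenvalues, the Taylor series of the reduced vector field determines the center dynamics. Two such systems with the same series have center manifolds on which their reduced vector fields are equal, even if they have different numbers of stable variables (Theorem \ref{th:main}). The reason is a more general fact: a suitable center manifold satisfies every analytic equation in the state variables that the formal one satisfies (Theorem \ref{th:identities}). The proof combines Artin's approximation theorem with a construction of center manifolds inside closed, possibly singular, invariant sets. For polynomial systems we also bound the order to which a polynomial can vanish on the formal center manifold, so that an explicit finite part of the series suffices (Theorems \ref{th:zero} and \ref{th:finite}).

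As a consequence, the answers to the three questions of \cite{HHSW} depend on how the approximant is represented. For polynomial systems all three are positive if the approximant is the center manifold of a polynomial surrogate system of bounded degree. If instead it is a finite expansion in the kernels of \cite{HHSW}, no order of accuracy gives the unstable case or the converse implication. Indeed, there are polynomial systems for which every such approximant gives the wrong answer (Theorem \ref{th:example}).

Section \ref{sec:cm} fixes the notation and collects the classical facts that we use. Section \ref{sec:formal} contains the main results, which are applied to kernel-based surrogates in Section \ref{sec:kernel}. The systems on which explicit approximants fail are presented in Section \ref{sec:example}.

\section{The center manifold}\label{sec:cm}

We study systems $\dot p=f(p)$ in the variable $p=(x,y)\in\R^d\times\R^m$, with $d\geq 1$, $m\geq 0$ and $n:=d+m$, of the form
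\begin{align}\label{eq:full}
\dot x&=L_1x+N_1(x,y),\\
\dot y&=L_2y+N_2(x,y).\nonumber
\end{align}
We call $f$ \emph{admissible} if the eigenvalues of $L_1$ have zero real part, those of $L_2$ have negative real part, and $N_1,N_2$ are real analytic near the origin and vanish there together with their first derivatives. Any non hyperbolic equilibrium of an analytic system without unstable eigenvalues takes this form after an affine change of coordinates. By the \emph{stability type} of an equilibrium we mean whether it is asymptotically stable, stable but not asymptotically stable, or unstable.

A \emph{center manifold} is a $C^1$ map $h$, defined near $0\in\R^d$, with $h(0)=0$, $Dh(0)=0$ and a locally invariant graph, i.e.,
\begin{equation}\label{eq:pde}
L_2h(x)+N_2(x,h(x))=Dh(x)\left(L_1x+N_1(x,h(x))\right).
\end{equation}
The corresponding reduced system is
\begin{equation}\label{eq:reduced}
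\dot x=L_1x+N_1(x,h(x)).
\end{equation}

On homogeneous polynomial maps $e:\R^d\to\R^m$ of any given degree, the operator
\begin{equation}\label{eq:homological}
e\mapsto L_2e-De\,L_1x
\end{equation}
is invertible, because its eigenvalues have negative real part. Thus \eqref{eq:pde} has exactly one formal solution $\fh\in\R[[x]]^m$ without constant and linear terms. We call $\fh$ the \emph{formal center manifold} and
\[
\fF(x):=L_1x+N_1(x,\fh(x))
\]
the \emph{reduced series}. We write $\fh_N$ for the truncation of $\fh$ after degree $N$, and $\ord$ for the lowest degree that occurs in a series, with $\ord 0=\infty$.

\begin{theorem}[Classical center manifold theory]\label{th:classical}
Let $f$ be admissible.
\begin{enumerate}
\item[(i)] For every finite $K\geq 1$ there is a local $C^K$ change of coordinates $(x,y)\mapsto(\xi,w)$, tangent to the identity at the origin, which transforms \eqref{eq:full} into
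\begin{equation}\label{eq:decoupled}
\dot\xi=R(\xi),\qquad \dot w=A(\xi,w)w,
\end{equation}
where $R$ and $A$ are of class $C^K$, $R(0)=0$, $DR(0)=L_1$ and $A(0,0)=L_2$.
\item[(ii)] For every center manifold $h$, the origins of \eqref{eq:full} and \eqref{eq:reduced} have the same stability type.
\item[(iii)] Every center manifold satisfies $h(x)=\fh_N(x)+O(\|x\|^{N+1})$ for all $N\in\N$.
\end{enumerate}
\end{theorem}

Part (i) is the reduction theorem of \cite[Chapter 5]{SSTC}. For (ii) see \cite{Pliss,Carr}, and for (iii) see \cite{Carr,Sijbrand}.

Finally, for a function $g(x,y)$ that is analytic near the origin we set
\[
Xg:=Dg\,f,\qquad g^\flat(x):=g(x,\fh(x))\in\R[[x]].
\]
By the chain rule and \eqref{eq:pde},
\begin{equation}\label{eq:intertwine}
(Xg)^\flat=Dg^\flat\,\fF,\qquad\text{and hence}\qquad \ord (Xg)^\flat\geq\ord g^\flat.
\end{equation}

\section{A formal version of the Center Manifold Theorem}\label{sec:formal}

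The aim of this section is to turn identities between series into identities between functions. The analytic equations satisfied by $\fh$ define an invariant set, and we have to find a true center manifold inside it. The following theorem provides a first, not yet invariant, graph in this set.

\begin{theorem}[Artin approximation (Theorem 1.2 in \cite{Artin})]\label{th:artin}
Let $G(x,y)$ be a vector of convergent real power series, and let $\mathsf y(x)$ be a vector of formal real power series without constant term such that $G(x,\mathsf y(x))=0$. Then for every $N$ there is a vector $s(x)$ of convergent real power series with $G(x,s(x))=0$ and $\ord(s-\mathsf y)\geq N$.
\end{theorem}

The usual construction of a center manifold modifies the vector field outside a small ball and iterates the graph transform. It cannot be used here, since the modification destroys the invariance of the given set. We instead transport each point of the graph only for a time during which the original equations hold. This time may be infinite, and it has to be chosen so that the result is both invariant and smooth.

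\begin{theorem}[Center manifolds inside invariant sets]\label{th:inside}
Let $f$ be admissible, let $U$ be an open neighborhood of the origin, and let $Z\subset U$ be closed in $U$. Assume that solutions starting in $Z$ remain in $Z$ for positive times as long as they remain in $U$. Assume also that $Z$ contains the graph of a $C^\infty$ map $y=s(x)$, defined near zero, with $s(0)=0$ and $Ds(0)=0$.

Then for every finite $k\geq 1$ the set $Z$ contains the graph of a center manifold of class $C^k$.
\end{theorem}

\begin{proof}
We work in the coordinates \eqref{eq:decoupled} with $K=k+1$. The given graph becomes $w=\chi(\xi)$, with $\chi\in C^{k+1}$ and $\chi(0)=0$.

\emph{Step 1: Choice of the constants.}
Since the eigenvalues of $L_2$ have negative real part, there are an inner product on $\R^m$, a number $\beta>0$, and a compact neighborhood $Q=Q_1\times\{\|w\|\leq r_0\}\subset U$ of the origin on which
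\begin{equation}\label{eq:contraction}
\langle Ae,e\rangle\leq-\beta\|e\|^2,\qquad \langle D_w(Aw)e,e\rangle\leq-\beta\|e\|^2\qquad\text{for all } e\in\R^m.
\end{equation}
We set
\[
\gamma:=\frac{\beta}{k+4},\qquad \eta:=\frac{\gamma}{k+1}.
\]
The real Jordan form of $L_1$ gives an inner product on $\R^d$ with $|\langle L_1e,e\rangle|\leq\eta\|e\|^2/2$. Let $B_r$ be the corresponding open ball of radius $r$. We take $r$ so small that $\overline B_r\subset Q_1$ and that the graph of $\chi$ over $\overline B_r$ lies in $Z\cap Q$.

After reducing $r$ further, a cutoff of the nonlinear part of $R$ gives a $C^{k+1}$ vector field $\tilde R$ on $\R^d$ that equals $R$ on $B_r$, is linear outside $B_{2r}$, and satisfies $|\langle D\tilde R\,e,e\rangle|\leq\eta\|e\|^2$ everywhere. By the variational equations and induction on $j$, its flow $\phi_t$ satisfies
\begin{equation}\label{eq:flow}
\|\phi_t(\xi)\|\geq e^{-\eta|t|}\|\xi\|,\qquad \|D^j\phi_t(\xi)\|\leq Ce^{j\eta|t|},\qquad 1\leq j\leq k,\quad t\in\R.
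\end{equation}

\emph{Step 2: The transport time.}
Let $\psi\geq0$ be a smooth function with $\psi=0$ on $B_{r/3}$ and $\psi=2\gamma$ outside $B_{r/2}$, and define
\[
u(\xi):=\int_0^\infty e^{-\gamma t}\psi(\phi_{-t}(\xi))\,dt,\qquad T(\xi):=-\frac1\gamma\log u(\xi),
\]
with $T=\infty$ where $u=0$. Since $\gamma>k\eta$, it follows from \eqref{eq:flow} that $u$ is of class $C^k$ with bounded derivatives. Moreover $u(0)=0$, so there is a ball $B\subset B_{r/3}$ around zero on which $u<1$, i.e., $T>0$.

If the orbit segment from $\xi$ to $\phi_t(\xi)$ lies in $B$, then $\psi$ vanishes on it, and therefore
\begin{equation}\label{eq:clock}
u(\phi_t(\xi))=e^{-\gamma t}u(\xi),\qquad T(\phi_t(\xi))=T(\xi)+t.
\end{equation}
Next, suppose that $\|\phi_{-t_0}(\xi)\|\geq r$ for some $t_0\geq0$. By \eqref{eq:flow} the backward orbit stays outside $B_{r/2}$ for a further time $\eta^{-1}\log 2$. Thus
\[
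u(\xi)\geq 2\left(1-2^{-(k+1)}\right)e^{-\gamma t_0}>e^{-\gamma t_0},
\]
which means $T(\xi)<t_0$. We have shown that for $\xi\in B$
\begin{equation}\label{eq:stay}
\phi_{-t}(\xi)\in B_r\qquad\text{for all finite } t \text{ with } 0\leq t\leq T(\xi).
\end{equation}

\emph{Step 3: Transport of the graph.}
Let $(\phi_t(\zeta),w(t,\zeta))$ be the solution of \eqref{eq:decoupled} with initial value $(\zeta,\chi(\zeta))$, considered for $t\geq 0$ as long as $\phi_t(\zeta)$ stays in $B_r$. By \eqref{eq:contraction} it stays in $Q$, and hence in $Z$. We claim that
\begin{equation}\label{eq:wbound}
\|\partial_\zeta^\alpha w(t,\zeta)\|\leq Ce^{(|\alpha|\eta-\beta)t},\qquad |\alpha|\leq k.
\end{equation}
For $\alpha=0$ this follows from \eqref{eq:contraction}. For $\alpha\neq0$, differentiation of the equation gives
\[
\partial_t\partial_\zeta^\alpha w=D_w(Aw)\,\partial_\zeta^\alpha w+b_\alpha.
\]
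Each term of $b_\alpha$ is a bounded coefficient times a product of derivatives of $\phi_t$ and of $w$, of total order $|\alpha|$. The factors coming from $w$ have order less than $|\alpha|$, and there is at least one of them, possibly $w$ itself. By induction and \eqref{eq:flow} we get $\|b_\alpha\|\leq Ce^{(|\alpha|\eta-\beta)t}$. Now \eqref{eq:wbound} follows from \eqref{eq:contraction} by variation of constants.

Using the differential equation once more, the same bound holds for $\partial_t^i\partial_\zeta^\alpha w$ with $i+|\alpha|\leq k$. We define
\[
W(t,\xi):=w(t,\phi_{-t}(\xi))
\]
on the open set of those $(t,\xi)$, $t>0$, for which the orbit segment from $\phi_{-t}(\xi)$ to $\xi$ lies in $B_r$. There $(\xi,W(t,\xi))\in Z$. By the chain rule and \eqref{eq:flow}, all derivatives of $W$ of order $0,\dots,k$ are bounded by
\begin{equation}\label{eq:Wbound}
Ce^{(2k\eta-\beta)t}\leq Ce^{-(k+2)\gamma t}.
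\end{equation}

\emph{Step 4: The center manifold.}
In view of \eqref{eq:stay} we may define, for $\xi\in B$,
\[
H(\xi):=\begin{cases}W(T(\xi),\xi)&\text{if } u(\xi)>0,\\ 0&\text{if } u(\xi)=0.\end{cases}
\]
The graph of $H$ lies in $Z$. This is clear where $u>0$. If $u(\xi)=0$, then $W(t,\xi)$ is defined for all $t>0$ and tends to zero as $t\to\infty$, so that $(\xi,0)\in Z$ because $Z$ is closed.

The graph is locally invariant. Indeed, by \eqref{eq:clock} the function $u$ is either positive or identically zero along an orbit segment in $B$. In the first case the starting point $\zeta=\phi_{-T(\xi)}(\xi)$ is the same for all points of the segment, and $H(\phi_t(\xi))=w(T(\xi)+t,\zeta)$. In the second case $H(\phi_t(\xi))=0$. In both cases $(\phi_t(\xi),H(\phi_t(\xi)))$ solves \eqref{eq:decoupled}.

It remains to check the smoothness. Where $u>0$, the map $H$ is of class $C^k$ and $\|D^jT\|\leq Cu^{-j}$ for $1\leq j\leq k$. Since $e^{-\gamma T}=u$, the chain rule and \eqref{eq:Wbound} give
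\[
\|D^jH\|\leq Cu^{k+2}u^{-k}=Cu^2,\qquad 0\leq j\leq k.
\]
We extend these derivatives by zero to the set $\{u=0\}$. As $u$ is Lipschitz, each extension is $O(\|\xi-\xi_0\|^2)$ at every zero $\xi_0$ of $u$, so it is differentiable there with derivative zero. By induction on $j$ we conclude that $H\in C^k(B)$, with $H(0)=0$ and $DH(0)=0$.

The change of coordinates is tangent to the identity. In the original variables the graph of $H$ is therefore, near the origin, the graph of a $C^k$ center manifold.
\end{proof}

Our two main results follow from the last two theorems.

\begin{theorem}[Formal identities hold on a center manifold]\label{th:identities}
Let $f$ be admissible and let $k\geq1$ be finite. There is a center manifold $h$ of class $C^k$ with the following property: if $g$ is analytic near the origin and $g(x,\fh(x))=0$ as a formal series, then $g(x,h(x))=0$ for all $x$ in a neighborhood of zero.
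\end{theorem}

\begin{proof}
The germs $g$ with $g^\flat=0$ form an ideal $I$ in the ring of convergent power series in $(x,y)$. This ring is Noetherian, so $I$ is generated by the components of a vector $G$. By \eqref{eq:intertwine} we have $XI\subset I$. Hence $XG=MG$ on a neighborhood $U$ of the origin, with an analytic matrix $M$.

Along any solution in $U$, the vector $G$ thus satisfies a homogeneous linear differential equation. It follows that $Z:=\{p\in U: G(p)=0\}$ is invariant in the sense of Theorem \ref{th:inside}. Theorem \ref{th:artin}, with $\mathsf y=\fh$ and $N=2$, shows that $Z$ contains an analytic graph $y=s(x)$ with $s(0)=0$ and $Ds(0)=0$. By Theorem \ref{th:inside} there is a $C^k$ center manifold with $G(x,h(x))=0$ near zero. The claim follows since $G$ generates $I$.
\end{proof}

We now compare $f$ with a second admissible system $\hat f$, which we call a \emph{surrogate},
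\begin{align}\label{eq:surrogate}
\dot x&=\hat L_1x+\hat N_1(x,\hat y),\\
\dot{\hat y}&=\hat L_2\hat y+\hat N_2(x,\hat y),\qquad (x,\hat y)\in\R^d\times\R^{\hat m}.\nonumber
\end{align}
Its formal center manifold and reduced series are denoted by $\hat\fh$ and $\hat\fF$. No relation between $m$ and $\hat m$, or between $L_2$ and $\hat L_2$, is required.

\begin{theorem}[Formal Center Manifold Theorem]\label{th:main}
Let $f$ and $\hat f$ be admissible, and assume that $\fF=\hat\fF$. Then for every finite $k\geq 1$ there are $C^k$ center manifolds $h$ of $f$ and $\hat h$ of $\hat f$ such that, in a neighborhood of zero,
\begin{equation}\label{eq:equal}
L_1x+N_1(x,h(x))=\hat L_1x+\hat N_1(x,\hat h(x)).
\end{equation}
In particular, the origins of \eqref{eq:full} and \eqref{eq:surrogate} have the same stability type.
\end{theorem}

\begin{proof}
Comparing linear terms gives $L_1=\hat L_1$. Consider the admissible system
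\begin{equation}\label{eq:coupled}
\dot x=L_1x+N_1(x,y),\qquad \dot y=L_2y+N_2(x,y),\qquad \dot{\hat y}=\hat L_2\hat y+\hat N_2(x,\hat y),
\end{equation}
and the analytic map
\begin{equation}\label{eq:difference}
g(x,y,\hat y):=N_1(x,y)-\hat N_1(x,\hat y).
\end{equation}
Since $\fF=\hat\fF$, the formal center manifold of \eqref{eq:coupled} is $(\fh,\hat\fh)$, and $g$ vanishes on it.

By Theorem \ref{th:identities}, the map $g$ vanishes on a $C^k$ center manifold $(h,\hat h)$ of \eqref{eq:coupled}, which is \eqref{eq:equal}. The $y$-component of the invariance equation of \eqref{eq:coupled} states that $h$ is a center manifold of $f$. After substitution of \eqref{eq:equal}, the $\hat y$-component states that $\hat h$ is a center manifold of $\hat f$. The last assertion follows from Theorem \ref{th:classical}(ii).
\end{proof}

\begin{remark}[Convergent reduced series and bifurcations]
If $\fF$ converges, then Theorem \ref{th:main} with $\hat m=0$ shows that its sum is the exact reduced vector field on some center manifold, whether or not $\fh$ converges. Moreover, parameters may be included among the variables $x$. For analytic families the theorem then gives equality of the reduced families for all small parameter values, including any effects that are exponentially small in the parameters.
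\end{remark}

\begin{remark}[Limits of the two theorems]
Analyticity cannot be replaced by smoothness, as the equations $\dot x=\pm xe^{-1/x^2}$ show.

The center manifold has to be chosen. For $\dot x=-x^3$, $\dot y_1=-y_1+x^2$, $\dot y_2=-2y_2+2x^2y_1$, the formal center manifold diverges and satisfies $y_2=y_1^2$. For every $c\in\R$ there are center manifolds on which $y_2-y_1^2=ce^{-1/x^2}$.

Finally, Theorem \ref{th:identities} does not extend to identities that involve derivatives of $h$. For $\dot x=x^2$, $\dot y=-y+x^2$ with $x,y\in\CC=\R^2$, the series $\fh=\sum_{j\geq0}(-1)^j(j+1)!\,x^{j+2}$ satisfies the Cauchy--Riemann equations. No center manifold does, because the series diverges.
\end{remark}

\subsection{A finite order for polynomial systems}

For polynomial systems only finitely many coefficients have to be compared. We will express their number through
\begin{equation}\label{eq:q0}
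q_0(n,\delta):=(4n\delta)^{n(2n+1)},
\end{equation}
and we need two known estimates.

\begin{theorem}[Multiplicity along a regular trajectory (Theorem 3 in \cite{Gabrielov})]\label{th:gabrielov}
Let $f$ be a polynomial vector field on $\CC^n$ of degree at most $\delta\geq1$, and let $g$ be a polynomial of degree at most $\delta'$, where $\delta'\geq n-1$. If $f(p)\neq0$ and $g$ does not vanish identically on the trajectory through $p$, then its order of vanishing at $p$ along this trajectory is at most
\[
2^{2n-1}\sum_{j=1}^n\left(\delta'+(j-1)(\delta-1)\right)^{2n}.
\]
\end{theorem}

\begin{theorem}[Effective {\L}ojasiewicz inequality \cite{JKS}]\label{th:jks}
Let $g_0,\dots,g_\mu$ be polynomials on $\CC^n$, $n\geq2$, of degree at most $\Delta$, where $\Delta\geq3$. Assume that their common zero set $Z$ contains the origin. Then there is $C>0$ such that $\dist(p,Z)^{\Delta^n}\leq C\max_j|g_j(p)|$ for all $p$ near the origin.
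\end{theorem}

Multiplicity estimates at an equilibrium are known for single trajectories, under a hypothesis on their contact with invariant varieties \cite{Nesterenko,Binyamini}. The next theorem treats a formal manifold of any dimension, and the spectral gap takes the place of that hypothesis. Its proof uses the principle, known from normal form theory, that invariant ideals respect the spectral decomposition of a vector field (see e.g.\ \cite{Kruff}).

\begin{theorem}[Order of vanishing on the center manifold]\label{th:zero}
Let $\delta\geq2$. Let $f$ be an admissible polynomial system on $\R^n$ and let $g$ be a polynomial, both of degree at most $\delta$. Then either $g^\flat=0$ or $\ord g^\flat\leq q_0(n,\delta)$.
\end{theorem}

\begin{proof}
Let $\nu:=\ord g^\flat$. We may assume that $1\leq\nu<\infty$ and $m\geq1$, as the other cases are trivial. Set
\[
\mu:=\frac n2(4n\delta)^{2n},\qquad \Delta:=(4n\delta)^{2n+1},\qquad Z:=\{p\in\CC^n: X^jg(p)=0,\ 0\leq j\leq\mu\}.
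\]
The polynomials that define $Z$ have degree at most $\delta(\mu+1)\leq\Delta$, and $0\in Z$. Moreover, $X^jg$ vanishes on $Z$ for every $j\geq0$. At zeros of $f$ this is obvious. At the other points it follows from Theorem \ref{th:gabrielov} with $\delta'=n\delta$, for which the bound is at most $\mu$.

We first show that $Z$ stays away from some direction of the center subspace. Let $\mathcal J$ be the space of complex polynomials in $(x,y)$ modulo terms of degree greater than $\nu$. The operator $X$ acts on $\mathcal J$, and it is block triangular with respect to the degree. Its diagonal blocks are given by $X_0$, the derivative along the linear field $(L_1x,L_2y)$. The operator $X_0$ preserves the degrees in $x$ and in $y$ separately. Its eigenvalues have zero real part on polynomials in $x$ alone, and negative real part on polynomials that are homogeneous of positive degree in $y$.

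Thus $\mathcal J=\mathcal J_0\oplus\mathcal J_-$, where the summands are the spectral subspaces of $X$ for the eigenvalues with zero and with negative real part. The projection onto $\mathcal J_0$ equals $\Pi(X)$ for a polynomial $\Pi$ in one variable. The polynomial $P:=\Pi(X)g$ is a linear combination of the $X^jg$, so it vanishes on $Z$.

By \eqref{eq:intertwine}, substitution of $y=\fh(x)$ intertwines $X$ on $\mathcal J$ with the derivative along $\fF$ on polynomials in $x$ modulo terms of degree greater than $\nu$. All eigenvalues of the latter operator have zero real part, so the substitution annihilates $\mathcal J_-$. Hence $P^\flat$ and $g^\flat$ agree up to degree $\nu$, and the class of $P$ is a nonzero element of $\mathcal J_0$.

Let $P_0$ be the lowest nonzero homogeneous part of $P$, and let $\ell\leq\nu$ be its degree. The class of $P$ is annihilated by a product of operators $X-i\omega$ with $\omega\in\R$. Therefore $P_0$ is annihilated by the corresponding product of the $X_0-i\omega$, and so it depends on $x$ alone. Choose $v\in\CC^d$ with $P_0(v)\neq0$. There is $c>0$ such that, for all $e\in\CC^n$ with $\|e\|\leq 2c$ and all small $t>0$,
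\[
P\left(t(v,0)+te\right)=t^\ell\left(P_0((v,0)+e)+O(t)\right)\neq0.
\]
Consequently $\dist((tv,0),Z)\geq 2ct$.

Now consider the curve $p(t):=(tv,\fh_\nu(tv))=(tv,0)+O(t^2)$. For small $t>0$ it satisfies $\dist(p(t),Z)\geq ct$. On the other hand, \eqref{eq:intertwine} gives $X^jg(p(t))=O(t^\nu)$ for every $j$. Theorem \ref{th:jks} yields $(ct)^{\Delta^n}\leq Ct^\nu$ as $t\to0$, and thus $\nu\leq\Delta^n=q_0(n,\delta)$.
\end{proof}

\begin{theorem}[Finite order version]\label{th:finite}
Let $f$ and $\hat f$ be admissible polynomial systems of degree at most $\delta$, where $\delta\geq2$. If
\[
\ord(\fF-\hat\fF)>q_0(d+m+\hat m,\delta),
\]
then the conclusions of Theorem \ref{th:main} hold.
\end{theorem}

\begin{proof}
Let $q:=q_0(d+m+\hat m,\delta)+1$. Again $L_1=\hat L_1$. The formal center manifold of \eqref{eq:coupled} is $(\fh,\fk)$, where
\[
\hat L_2\fk+\hat N_2(x,\fk)=D\fk\,\fF.
\]
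The series $\hat\fh$ solves the same equation with $\hat\fF$ in place of $\fF$. If $\fk-\hat\fh$ had order less than $q$, subtraction of the two equations would show that its lowest homogeneous part lies in the kernel of the operator \eqref{eq:homological} formed with $\hat L_2$, which is impossible. So $\ord(\fk-\hat\fh)\geq q$.

It follows that the components of \eqref{eq:difference} have order at least $q$ on $(\fh,\fk)$. By Theorem \ref{th:zero}, applied to \eqref{eq:coupled}, they vanish on it. The second paragraph of the proof of Theorem \ref{th:main} now applies without change.
\end{proof}

\begin{remark}[Size of the order]
We do not claim that \eqref{eq:q0} is optimal, but the order must grow at least exponentially with the dimension. For odd $\delta\geq3$ consider
\[
\dot x=\pm y_m^\delta,\qquad \dot y_1=-y_1+x^\delta,\qquad \dot y_j=-y_j+y_{j-1}^\delta,\quad 2\leq j\leq m.
\]
The reduced series start with $\pm x^{\delta^{m+1}}$. They agree below degree $\delta^{m+1}$, while one system is unstable and the other is asymptotically stable.
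\end{remark}

\begin{remark}[Comparing and deciding]
For two admissible polynomial systems with rational coefficients, Theorems \ref{th:finite} and \ref{th:classical}(iii) show that a finite computation decides whether \eqref{eq:equal} holds for some pair of center manifolds. This does not tell us what the common stability type is. Indeed, Lyapunov stability of polynomial systems is undecidable \cite{Korda}.
\end{remark}

\section{Kernel-based surrogates and a two-sided data-based theorem}\label{sec:kernel}

In \cite{HHSW} the center manifold is replaced by an approximant $\hat h$, and the stability of \eqref{eq:full} is inferred from that of
\begin{equation}\label{eq:approx}
\dot x=L_1x+N_1(x,\hat h(x)).
\end{equation}
Here we let $\hat h$ be defined implicitly, as a center manifold of a surrogate. The error hypothesis of \cite{HHSW} then gives an equivalence, with an exponent that is known in advance and with no condition on the error constant.

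\begin{theorem}[Two-sided data-based Center Manifold Theorem]\label{th:twosided}
Let $f$ and $\hat f$ be admissible polynomial systems on $\R^d\times\R^m$ of degree at most $\delta$, where $\delta\geq2$, with the same equation for $x$. Let $h$ and $\hat h$ be center manifolds of $f$ and $\hat f$. Assume that, for some $\varepsilon>0$ and some $q>q_0(n+m,\delta)$,
\[
\|h(x)-\hat h(x)\|\leq\varepsilon\|x\|^q\qquad\text{near } x=0.
\]
Then the origin of \eqref{eq:full} is stable, asymptotically stable or unstable if and only if the origin of \eqref{eq:approx} has the same property.
\end{theorem}

\begin{proof}
Theorem \ref{th:classical}(iii) gives $\ord(\fh-\hat\fh)\geq q$, and hence $\ord(\fF-\hat\fF)\geq q$. By Theorem \ref{th:finite}, the systems $f$ and $\hat f$ have the same stability type. Since \eqref{eq:approx} is a reduced system of $\hat f$, the claim follows from Theorem \ref{th:classical}(ii).
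\end{proof}

\subsection{Conditions on the data}

The accuracy of a surrogate can also be tested on samples. Let $p_i=(x_i,y_i)$, $i\in\N$, be points with $x_i\neq0$ and $x_i\to0$. We call them \emph{informative of order $q$} if the following two conditions hold:
\begin{itemize}
\item $\|y_i-h(x_i)\|=O(\|x_i\|^q)$ for a center manifold $h$ of $f$,
\item no nonzero homogeneous polynomial of degree less than $q$ vanishes at all limit points of the sequence $x_i/\|x_i\|$.
\end{itemize}
By Theorem \ref{th:classical}(iii) the first condition does not depend on the choice of $h$. The second is automatic for $d=1$, and it holds for $d=2$ whenever there are infinitely many limit directions. The samples need not fill any neighborhood of the origin.

\begin{theorem}[Surrogates fitted to samples]\label{th:samples}
Let $f$ and $\hat f$ be admissible systems on $\R^d\times\R^m$. Assume that the points $p_i$ are informative of order $q$ and that
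\[
\|\hat f(p_i)-f(p_i)\|=O(\|x_i\|^q),
\]
either for every $q\in\N$ or, if both systems are polynomial of degree at most $\delta$ with $\delta\geq2$, for one integer $q>q_0(n,\delta)$.

Then for every finite $k\geq1$ the two systems have a common $C^k$ center manifold on whose graph $\hat f=f$. In particular they have the same stability type.
\end{theorem}

\begin{proof}
Let $g$ be a component of $\hat f-f$. The hypotheses and Theorem \ref{th:classical}(iii) give $g(x_i,\fh_q(x_i))=O(\|x_i\|^q)$. If $\nu:=\ord g^\flat$ were less than $q$, division by $\|x_i\|^\nu$ would show that the lowest homogeneous part of $g^\flat$ vanishes at all limit directions, which is excluded. Hence $\ord g^\flat\geq q$.

In both cases it follows that $g^\flat=0$, in the polynomial case by Theorem \ref{th:zero}. Theorem \ref{th:identities} gives a $C^k$ center manifold of $f$ on whose graph $\hat f=f$, and this graph is then locally invariant for $\hat f$ as well.
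\end{proof}

\subsection{Construction of the surrogate}

Such a surrogate is obtained by applying constrained kernel approximation, as in \cite{HHSW}, to the vector field instead of the manifold. Let $\cH$ be the native space of $\R^n$-valued maps that belongs, componentwise, to the polynomial kernel $(1+p^Tp')^\delta$ or to a Gaussian kernel on $\R^n$ (see \cite{Wendland}). Its elements are polynomials of degree at most $\delta$ in the first case, and analytic maps in the second. Assume that $L_1,L_2$ and the exact values $f(p_i)$ are known, and that $N:=(N_1,N_2)\in\cH$. Let $s_M$ be the element of minimal norm in $\cH$ with
\[
s(0)=0,\qquad Ds(0)=0,\qquad s(p_i)=N(p_i),\quad 1\leq i\leq M.
\]

Then $s_M$ is the orthogonal projection of $N$ onto the span of the Riesz representers of these constraints. The spans increase with $M$, so $s_M$ converges in $\cH$ to a map $s_\infty$ that satisfies all the constraints. For the polynomial kernel the space is finite dimensional, and $s_M=s_\infty$ for all large $M$.

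The surrogate $\hat f(x,y):=(L_1x,L_2y)+s_\infty(x,y)$ is admissible and interpolates the data. Theorem \ref{th:samples} therefore applies to it if the samples are informative of order $q_0(n,\delta)+1$ for the polynomial kernel, or of every order for the Gaussian kernel. This holds even if the samples do not determine $f$ away from the center manifold. For the Gaussian kernel the conclusion concerns the limit $s_\infty$ only.

\section{An example on which explicit approximants fail}\label{sec:example}

A surrogate retains stable variables, and one would prefer a formula for $\hat h$. We show that in general no formula of the usual kinds will do, however it is computed.

We call $\hat h$ \emph{explicit} if, on a closed ball around zero, it is Lipschitz continuous and definable with real parameters in the structure $\Rae$. Definability holds for every finite formula built from arithmetic operations, roots, maxima, $\exp$, $\log$ and restrictions of analytic functions to compact boxes. Thus Taylor polynomials are explicit, and so are the approximants of \cite{HHSW} for polynomial, Gaussian and $C^2$ Wendland kernels, and finite neural networks with ReLU or $\tanh$ activations. We need two facts about definable functions.

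\begin{theorem}[O-minimality \cite{vdDM} and convergence of expansions (Section 5 in \cite{DMM})]\label{th:omin}
Every subset of $\R$ that is definable in $\Rae$ is a finite union of points and intervals. If a function definable in $\Rae$ has an asymptotic expansion $\sum_{j\geq0}c_j\rho^j$ as $\rho\to0^+$, then this series has a positive radius of convergence.
\end{theorem}

Let $x=(a,b,v,z)\in\R^4$, $y\in\R$ and $\sigma\in\{1,-1\}$. With the abbreviations
\[
\rho:=a^2+b^2,\quad \Lambda:=a^2-3b^2,\quad g:=v-\rho y,\quad S:=g^2+z^2,\quad \kappa:=\sigma(100z^2-\rho),
\]
we consider the system
\begin{equation}\label{eq:example}
\begin{split}
\dot a&=\rho^2(\kappa a-b),\\
\dot b&=\rho^2(\kappa b+a),\\
\dot v&=g(\Lambda-S-z)+2\kappa\rho^3y+\rho(\rho-y),\\
\dot z&=z(\Lambda-S)+g^2,\\
\dot y&=-y+\rho.
\end{split}
\end{equation}
It is admissible, with $L_1=0$ and $L_2=-1$, and it has degree nine and integer coefficients.

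The variable $z$ is alternately damped and amplified as $(a,b)$ rotates. It stays small only if $g$ is exponentially small, and otherwise it reverses the drift of $\rho$. This sensitivity is the familiar one of delayed loss of stability \cite{Neishtadt}. We combine it with a divergent series of Euler type, which prevents an explicit approximant from keeping $g$ that small. Obstructions to the definability of Lyapunov functions, a different question, are studied in \cite{Gasanov}.

\begin{theorem}[Every explicit approximant gives the wrong answer]\label{th:example}
The origin of \eqref{eq:example} is asymptotically stable for $\sigma=1$ and unstable for $\sigma=-1$. For every explicit $\hat h$, the origin of the corresponding approximated reduced system \eqref{eq:approx} is unstable for $\sigma=1$ and asymptotically stable for $\sigma=-1$.
\end{theorem}

\begin{proof}
In the approximated system, $y$ stands for $\hat h(x)$ in all formulas. In both systems the set $\{\rho=0\}$ is invariant. Outside it we write $(a,b)=\sqrt\rho\,(\cos\theta,\sin\theta)$ and obtain
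\begin{equation}\label{eq:polar}
\dot\theta=\rho^2,\qquad \frac{d\log\rho}{d\theta}=2\sigma(100z^2-\rho),\qquad \Lambda=\rho\,(2\cos2\theta-1).
\end{equation}
Let $U_\epsilon:=\{\rho<\epsilon,\ S<\epsilon\}$ with $\epsilon$ small. A \emph{turn} is an orbit segment along which $\theta$ increases by $2\pi$, and $\rho_*$ denotes the initial value of $\rho$ on it. By \eqref{eq:polar}, on a turn or a part of a turn in $U_\epsilon$ we have
\begin{equation}\label{eq:turn}
\rho=\rho_*(1+O(\epsilon)).
\end{equation}
In particular, an orbit with $\rho>0$ that remains in $U_\epsilon$ completes infinitely many turns.

\emph{Step 1: The full system.}
Here $(a,b,g,z,y)$ are coordinates, and a direct computation gives
\[
\dot g=g(\Lambda-S-z),\qquad \dot S=2S(\Lambda-S).
\]
For $\sigma=-1$ we have $\dot\rho=2\rho^4$ on the invariant set $\{S=0\}$, so the origin is unstable.

Let $\sigma=1$. Over any turn in $U_\epsilon$,
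\[
\int\Lambda\,dt=\int\frac{2\cos2\theta-1}{\rho}\,d\theta=\frac{-2\pi+O(\epsilon)}{\rho_*},
\]
so $S$ is at least halved. As long as an orbit remains in $U_\epsilon$, we thus have $\int z^2d\theta\leq\int S\,d\theta\leq4\pi\epsilon$, and \eqref{eq:polar} gives $\rho\leq2\rho(0)$. From $\dot S\leq2S(\rho-S)$ and $\dot y=-y+\rho$ we get
\[
S\leq\max\{S(0),2\rho(0)\},\qquad |y|\leq\max\{|y(0)|,2\rho(0)\}.
\]
This proves stability.

If $\rho(0)>0$, the convergence of $\int z^2d\theta$ and \eqref{eq:polar} show that $\rho$ has a limit. A positive limit would imply $\int\rho\,d\theta=\infty$ and hence $\log\rho\to-\infty$, a contradiction. So $\rho\to0$ for all initial values near the origin, and then also $S\to0$ and $y\to0$.

\emph{Step 2: A claim on the approximated system.}
From now on $y=\hat h(x)$ with $\hat h$ explicit. Since $|v-g|\leq C\rho$, the sets $U_\epsilon$ form a basis of neighborhoods of $0\in\R^4$. Along solutions in $U_\epsilon$, the functions $\hat h(x(t))$ and $g$ are Lipschitz in $t$ with a uniform constant. For almost all $t$,
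\[
\dot g=g(\Lambda-S-z)+\rho\left(\rho-\hat h(x)-\tfrac{d}{dt}\hat h(x)\right),
\]
and therefore
\begin{equation}\label{eq:iss}
\dot S\leq-2S^2+C\rho.
\end{equation}
We claim that, for small $\epsilon$, every turn in $U_\epsilon$ from $\theta=-\pi$ to $\theta=\pi$ satisfies
\begin{equation}\label{eq:claim}
\int_{-\pi}^{\pi}(100z^2-\rho)\,d\theta\geq\rho_*.
\end{equation}

Suppose not. Then there is a sequence of such turns, with $\epsilon\to0$, that violate \eqref{eq:claim}. By \eqref{eq:turn}, and since $1+2\pi<8$, we may assume that they satisfy
\begin{equation}\label{eq:quiet}
\int_{-\pi}^{\pi} z^2\,d\theta\leq0.08\,\rho_*.
\end{equation}
We call a quantity \emph{negligible} if, along this sequence, it is $O(\rho_*^N)$ for every $N$. The next two steps lead to a contradiction.

\emph{Step 3: The functions $z$ and $g$ are negligible on a window.}
We write the equation for $z$ as
\begin{equation}\label{eq:z}
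\dot z=z(\Lambda-z^2)+g^2(1-z),\qquad\text{where } g^2(1-z)\geq g^2/2.
\end{equation}
In particular, once $z$ is nonnegative it remains so.

Suppose first that $z\geq0$ at $\theta=-1/3$. On $|\theta|\leq1/3$ we have $\Lambda\geq\rho/2$. For $\theta\in[-1/3,0]$, it follows from \eqref{eq:z} and \eqref{eq:quiet} that
\[
1\geq z(1/3)\geq z(\theta)\exp\int_\theta^{1/3}\frac{\Lambda-z^2}{\rho^2}\,d\theta'\geq z(\theta)\exp\frac{1/6-0.08+o(1)}{\rho_*}.
\]
So $z$ is negligible, uniformly on $[-1/3,0]$.

Otherwise $z<0$ on $[-\pi,-1/3]$, and there $d\log|z|/d\theta\leq\Lambda/\rho^2$. On $[-2,-1]$ we have $\Lambda\leq-\rho$. Hence $|z|\leq\exp(-(2/3+o(1))/\rho_*)$ on $[-4/3,-1]$.

After passing to a subsequence, there is thus a fixed $\theta_0\in\{0,-1\}$ such that $z$ is uniformly negligible on the window $\theta_0-1/3\leq\theta\leq\theta_0$. The window lasts for a time $(1/3+o(1))\rho_*^{-2}$. Integrating \eqref{eq:z} over it, we find that $\int g^2dt$ is negligible. Since $g$ is bounded and uniformly Lipschitz in $t$, we have $\sup|g|^3\leq C\int g^2dt$ on the window. So $g$ is uniformly negligible there as well.

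\emph{Step 4: A divergent expansion.}
On the window, $w:=v/\rho=\hat h(x)+g/\rho$ is bounded, and
\[
\dot w=\rho-w+\frac g\rho\left(1+\Lambda-S-z-2\kappa\rho^2\right).
\]
Up to negligible terms we thus have $\dot w=\rho-w$ and $\dot\rho=-2\sigma\rho^4$. The formal solution of $\fE=\rho+2\sigma\rho^4\fE'$ is
\[
\fE(\rho)=\sum_{j\geq0}c_j\rho^{3j+1},\qquad c_0=1,\quad c_{j+1}=2\sigma(3j+1)c_j,
\]
and it diverges. For its truncation $\fE_N$ after degree $N$ we get
\[
\frac d{dt}\left(w-\fE_N(\rho)\right)=-\left(w-\fE_N(\rho)\right)+O(\rho_*^{N+1}).
\]
In view of the duration of the window, at its end we have
\begin{equation}\label{eq:end}
w=\fE_N(\rho)+O(\rho^{N+1})\qquad\text{for every } N.
\end{equation}

Let $M:=1+\sup|\hat h|$. For all small $\rho>0$, the map
\[
s\mapsto\hat h\left(\sqrt\rho\cos\theta_0,\sqrt\rho\sin\theta_0,\rho s,0\right)
\]
sends $[-M,M]$ to itself with Lipschitz constant at most $1/2$. Its unique fixed point $\Psi(\rho)$ is a definable function of $\rho$. At the end of the window, $w$ solves the fixed point equation up to a negligible error, because $z$ and $g/\rho$ are negligible. Hence $w-\Psi(\rho)$ is negligible.

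By \eqref{eq:end}, for each $N$ the definable set $\{\rho>0:|\Psi(\rho)-\fE_N(\rho)|\leq\rho^N\}$ accumulates at zero. By the first part of Theorem \ref{th:omin} it contains an interval $(0,\rho_N)$. So the divergent series $\fE$ is the asymptotic expansion of $\Psi$, which contradicts the second part. This proves \eqref{eq:claim}.

\emph{Step 5: Stability of the approximated system.}
Consider an orbit with $\rho(0)>0$, and let $\rho_j$ be the values of $\rho$ at its successive passages through $\theta\equiv\pi \pmod{2\pi}$. As long as the orbit remains in $U_\epsilon$, \eqref{eq:polar} and \eqref{eq:claim} give
\[
\sigma\log(\rho_{j+1}/\rho_j)\geq2\rho_j.
\]
For $\sigma=1$ every such orbit must therefore leave $U_\epsilon$, and the origin is unstable.

For $\sigma=-1$ the values $\rho_j$ decrease, so $\rho\leq2\rho(0)$ by \eqref{eq:turn}. Then \eqref{eq:iss} gives $S\leq\max\{S(0),\sqrt{C\rho(0)}\}$. Both bounds also hold if $\rho(0)=0$, and they prove stability. Finally, $\rho_{j+1}\leq\rho_je^{-2\rho_j}$ implies $\rho\to0$, and then $S\to0$ by \eqref{eq:iss}.
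\end{proof}

\begin{remark}[Relation to the one-sided theorem]
The Taylor polynomials $\fh_N$ are explicit and approximate $h$ to arbitrarily high order. For $\sigma=1$, the example thus shows that no exponent $q$ yields, for general approximants, the implications sought in Remarks 3.3 and 3.4 of \cite{HHSW}. For $\sigma=-1$, it shows that the hypothesis on the Lyapunov function in their Theorem 3.2 cannot be replaced by any order of accuracy. Nevertheless, by Theorem \ref{th:twosided}, a sufficiently accurate polynomial surrogate of given degree has the correct stability type in both cases.
\end{remark}

\section{Conclusions}

For analytic systems without unstable eigenvalues, the reduced series determines the center dynamics, even when it diverges and when no truncation of the formal center manifold has the right stability type. Among polynomial systems of given dimension and degree, an explicit finite part of the series already does so. This leads to a two-sided data-based center manifold theorem for approximants that are represented through polynomial surrogates, whereas explicit approximants can all fail.

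These results concern exact determination. The order \eqref{eq:q0} is far too large for computation, and we have not treated noise that does not decay towards the equilibrium. It remains open whether the order can be reduced to $\delta^{O(n)}$, and whether Theorems \ref{th:identities} and \ref{th:main} hold when $L_2$ has eigenvalues on both sides of the imaginary axis, where forward transport no longer contracts.

\end{document}
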